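# Steering versus Halting: Tight Bounds on What a Planner Can Gain under Model Predictive Shielding

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Model Predictive Shielding (DMPS) uses a planner to steer around obstacles where a conventional shield would halt. However, the planner must keep the halting maneuver available at every step. This paper asks how much faster such an agent can be than one that comes to a full stop before every turn. For a double integrator among arbitrary static obstacles in the plane, the answer is a constant between $2\sqrt2$ and $9/2$, whatever the learned policy, planner, or horizon. An analogous bound holds for every continuous backup policy. We then determine the exact order of the gain when each hypothesis is removed. With safety margin $\delta$, it is $\Theta(\delta^{-1/6})$ in three or more dimensions, $\Theta(\delta^{-1/4})$ with two backups or with sparse recoverability checks, and $\Theta(\delta^{-1/2})$ among moving obstacles.

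## 1 Introduction

Provably safe reinforcement learning requires an agent to avoid unsafe states throughout training and deployment. Model Predictive Shielding (MPS) [2] does this by admitting only *recoverable* states, from which a *backup policy* reaches a safe equilibrium. In navigation, the standard backup brakes until the agent halts.

Halting wastes time. Banerjee et al. [1] therefore introduced DMPS, in which a planner searches for a recovery that also advances the task. Their motivating example contrasts an agent that stops in front of an obstacle with one that steers around it. Yet every state of a DMPS plan must itself be recoverable, so the agent may steer only where it could also have stopped. This raises a question: *how much is steering worth to an agent that must always be able to halt?*

We compare a shielded run with the best *halting route* through the same environment, which moves in straight lines and stops at every corner. We call the ratio of their durations the *steering gain*. Without a shield the gain is unbounded, as a thin curved corridor shows. With a shield, the braking maneuvers that are checked but never executed certify extra free space. In the plane, that space always contains a fast halting route.

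| Setting | Worst-case gain | Theorem |
|---|---|---|
| Plane, static obstacles, braking backup | between $2\sqrt2$ and $9/2$ | 5.1 |
| Any continuous backup* | at most $12$ | 5.2 |
| Three or more dimensions | $\Theta(\delta^{-1/6})$ | 5.3 |
| Checks up to time $h$ apart | $\Theta(\min\{\delta^{-1/4},1+\sqrt{h/\delta}\})$ | 5.3 |
| Two continuous backups* | $\Theta(\delta^{-1/4})$ | 5.4 |
| Moving obstacles | $\Theta(\delta^{-1/2})$ | 5.5 |

**Table 1:** Each later row changes one hypothesis of the first. In starred rows, the halting route may also follow the curves traced by the backups.

We make three contributions. First, we show that in the plane a purely geometric quantity determines the optimal shielded travel time up to a constant. Second, we prove matching upper and lower bounds in the four settings of Table 1 where this fails. Third, we deduce polynomial separations in travel time between shield designs, and an obstruction that applies to the rotating gates used as benchmarks in [1].

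## 2 Related Work

***Safety Shielding.*** The analysis in [1] bounds the recovery regret of a horizon-$n$ planner by $O(\gamma^n)$, where $\gamma$ is the discount factor. Its proof treats the optimal action sequence as feasible for the planner, so it concerns the optimum over recoverable trajectories. Oh et al. [3] show that a least-restrictive filter costs nothing asymptotically, but a filter built on a fixed backup is generally more restrictive. Our results estimate the recoverable optimum itself.

***Variants of the Backup Check.*** The gatekeeper filter [4] may postpone the switch to the backup, so it need not certify every intermediate state. Kim et al. [5] prove that it accepts the nominal policy wherever MPS does. Kim et al. [6] give a covering condition under which a library of fallback policies contains a safe rollout. These are the closest comparisons between shields that we know. They give inclusions and sufficient conditions, without bounds on travel time.

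***Motion Planning.*** Keeping a free stopping path is a classical rule [7, 8]. Comparing trajectories up to a constant loss of safety margin is standard in kinodynamic planning [9], and polygonal approximation inside a fattened curve is studied in [10]. It is folklore that following a smooth bend within distance $\delta$ takes order $\delta^{-1/2}$ chords, which gives the exponent $1/4$ for *unshielded* motion. We know of no earlier bounds on the gain under a shield. Topological obstructions to continuous safe policies appear in [11], and Corollary 6.2 is an observation in that spirit about backups.

## 3 Preliminaries

***Dynamics.*** The agent is a point in $\mathbb R^d$, $d\ge2$, with Euclidean limits on speed and acceleration. We choose units in which both limits equal $1$. A *trajectory* is a curve $x$ whose velocity $v$ is $1$-Lipschitz with $|v|\le1$. We write $u=v'$. A *run* is a trajectory on $[0,T]$ with $v(0)=v(T)=0$. Every run satisfies

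$$|x(t+\tau)-x(t)-\tau v(t)|\le\tau^2/2,\qquad |v(t)|\le T-t. \tag{1}$$

***Environments.*** The free space is an arbitrary open set $F\subseteq\mathbb R^d$. A set has *clearance* $\delta$ if its open $\delta$-neighborhood lies in $F$. Throughout, $0<\delta\le1$. In physical terms, $1/\delta$ is twice the top-speed braking distance divided by the margin. All implied constants are absolute.

## 4 Shielding with a Braking Backup

The braking backup applies $u=-v/|v|$ until the agent is at rest. Started at time $t$, it traces the segment

$$B(t)=[x(t),p(t)],\qquad p(t)=x(t)+\tfrac12|v(t)|\,v(t).$$

A run is *shielded* if $B(t)\subset F$ for all $t$. This is the continuous-time form of the invariant maintained by MPS and DMPS.

To model margins and intermittent checks, let $h\in[0,\infty]$. A run is *$(\delta,h)$-shielded* if its path has clearance $\delta$ and $B(t)$ has clearance $\delta$ at all *certified* times. The certified times form a closed set that contains $0$ and $T$ and has gaps of length at most $h$.

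This covers discrete-time DMPS with time step $h$ and a braking backup. If its simulations require clearance $m>h/2$ at sampled positions, its runs are $(m-h/2,h)$-shielded. Indeed, every position is within $h/2$ of a sample, and discrete braking follows the same ray at least as far as $p(t)$.

***Example.*** Suppose the agent rounds a bend of large radius $R$ at top speed. Its braking segments sweep the band between radii $R$ and $\sqrt{R^2+1/4}$. This band is very thin, but it contains chords of length $1$. An agent that stops after each chord is only about twice as slow.

### 4.1 Steering Gain

A *halting route* is a finite polygonal path in $F$ whose legs are each traversed from rest to rest. Any rest-to-rest motion of length $\ell$ takes time at least $2\sqrt\ell$. A straight leg with $\ell\le1$ can be traversed in exactly that time. A halting route is itself shielded, since its braking segment stays inside the current leg.

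Let $T_{\rm halt}$ be the infimum duration of a halting route from $x(0)$ to $x(T)$. The **steering gain** of the run is $T_{\rm halt}/T$. Let $G_d(\delta,h)$ be its supremum over all $F\subseteq\mathbb R^d$ and all $(\delta,h)$-shielded runs. A single straight leg shows that $G_d\ge1$.

## 5 Bounds on the Steering Gain

This section states the results. Full proofs are in Appendix A.

### 5.1 Planar Environments

**Theorem 5.1.** *Every shielded run in the plane has steering gain at most $9/2$. No constant smaller than $2\sqrt2$ has this property.*

Thus the optimal shielded travel time lies between $\frac29T_{\rm halt}$ and $T_{\rm halt}$ in every planar environment. Algorithm 1 constructs the route. Its threshold $\mu>0$ serves only to keep the number of legs finite.

**Algorithm 1: From a shielded run to a halting route**

1. Set $t:=0$, and repeat lines 2–4 while $t<T$.
2. If $|v(t)|\le\mu$, set $t':=\min(t+\mu,T)$ and move straight to $x(t')$.
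3. Otherwise, let $t'$ be the next time the run meets the line through $p(t)$ orthogonal to $v(t)$. Move to $p(t)$, stop, and move to $x(t')$.
4. Set $t:=t'$.

The sideways leg in line 3 is free because of inertia. No control can stop the agent before that line, so every braking segment checked during $[t,t']$ meets it. The meeting point moves continuously from $p(t)$ to $x(t')$ and therefore covers the leg.

Inertia constrains every backup. Call a backup *continuous* if its rollouts are trajectories that depend jointly continuously on the initial state and on time. It may be learned and may depend on the obstacles. A *backup route* is a sequence of rest-to-rest legs in $F$, each tracing a straight segment or a piece of some rollout.

**Theorem 5.2.** *Suppose that the rollout of a continuous backup from every state of a planar run stays in $F$. Then a backup route joins the endpoints of the run in time at most $12T$.*

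### 5.2 Higher Dimensions, Sparse Checks, and Libraries

In higher dimensions, the meeting point moves in a hyperplane and may zigzag. With sparse checks or several backups, it may jump. The next two theorems measure these effects.

**Theorem 5.3.** *Uniformly in $\delta\in(0,1]$, $h\in[0,\infty]$ and $d\ge3$,*

$$G_2(\delta,h)=\Theta\Big(\min\big\{\delta^{-1/4},\,1+\sqrt{h/\delta}\big\}\Big),\qquad G_d(\delta,h)=\Theta\Big(\min\big\{\delta^{-1/4},\,\delta^{-1/6}+\sqrt{h/\delta}\big\}\Big).$$

*The upper bounds are achieved by routes with clearance $\delta/4$.*

The case $h=\infty$ is an unshielded run with clearance $\delta$. For discrete-time planar DMPS with $h\le1$ and margin $m\ge h$, Lemma A.3 bounds the gain by $15$. A margin of this order is already needed to exclude collisions between samples.

**Theorem 5.4.** *There are two continuous planar backups, one of them braking, with the following property. Consider runs for which, at every time, at least one of the two rollouts has clearance $\delta$. Their worst-case gain is $\Theta(\delta^{-1/4})$, even against routes that may use pieces of both backups' rollouts.*

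### 5.3 Moving Obstacles

Now let the free space $F_t$ depend on time. Clearance is measured at the moment a position is occupied. A certified rollout must keep clearance $\delta$ forever, including after it stops. Halting routes may wait and may traverse legs at any admissible pace.

**Theorem 5.5.** *Among moving obstacles in any dimension $d\ge2$, the worst-case gain of $(\delta,h)$-shielded runs is $\Theta(\delta^{-1/2})$ if $h\le\delta/2$. It is infinite if $h>4\delta$ and $\delta$ is sufficiently small.*

One might expect a slower agent to miss a closing passage and never arrive. With frequent checks this cannot happen, because the stopping points $p(t)$ form a trail that stays free forever.

## 6 Analysis

***Comparing Shields.*** Theorems 5.1 and 5.2 turn lower bounds for halting routes into lower bounds for every shielded agent.

**Corollary 6.1.** *For all small $\delta$, each of the following holds in some static planar navigation task.*

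1. *A $(\delta,\sqrt\delta)$-shielded run takes time less than $4$, but every shielded run takes time $\Omega(\delta^{-1/4})$.*
2. *The two backups of Theorem 5.4 together permit time less than $4$ with margin $\delta$, but either one alone forces time $\Omega(\delta^{-1/4})$.*

*Proof.* The comb and two-backup runs in Appendix A.4 have $T<4$, while every route takes time $\Omega(\delta^{-1/4})$. Apply Theorem 5.1 for part 1 and Theorem 5.2 for part 2. ∎

By Theorem 5.3 with $h=\infty$, no run with clearance $\delta$ can beat the braking shield by a larger order. So committing to short plans, or adding one backup, can produce the largest possible speedup on tasks where no planning horizon can.

***Rotating Gates.*** Three of the four dynamic environments in [1] enclose the goal in a rotating wall with an opening.

**Corollary 6.2.** *Suppose a set $Z$ separates the start from the goal, and each point of $Z$ is occupied by an obstacle at arbitrarily late times. Then no $(\delta,h)$-shielded run with $h\le\delta/2$ ends at the goal. The same holds, with checks at all times, for any backup whose resting point depends continuously on state and time.*

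*Proof.* The resting points form a continuous path from start to goal, which must meet $Z$. Each of them is eventually free forever. This holds by Appendix A.5 in the first case and by definition in the second, and it contradicts the assumption on $Z$. ∎

To settle inside such a gate, a shield with permanently safe equilibria must therefore let its resting point jump across the wall between two checks.

## 7 Limitations

### 7.1 Dynamics and Objective

We treat minimum-time, rest-to-rest navigation for the double integrator. Halting routes and lower-bound runs use continuous-time controls. We do not treat differential drives or position-dependent rewards.

### 7.2 Learning

The results concern which trajectories exist. They do not limit a planner's value in *finding* good trajectories during training, which is what the experiments in [1] measure.

### 7.3 Sharpness

The exponents are exact worst-case rates, attained in constructed environments. The exact constant in Theorem 5.1 remains open.

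## 8 Conclusions

Among static obstacles in the plane, an agent that must always be able to brake gains only a constant factor by steering. Extra dimensions, a second backup, sparse checks, and moving obstacles each remove this limit, at the rates in Table 1. The speed available to a planning shield is thus governed by what its backup check certifies.

## A Supplemental Materials

### A.1 A General Lemma

The static upper bounds cut $[0,T]$ into steps $[t,t']$ and join $x(t)$ to $x(t')$ in time proportional to $\tau=t'-t$. Suppose the path has clearance $\delta$. Put $\mu=\sqrt\delta/2$ and $\nu=|v(t)|$.

If $\nu\le\mu$, we take a *slow step* with $\tau=\min(\mu,T-t)$. By (1), $\nu\le\tau$, and the chord $[x(t),x(t')]$ has length at most $3\tau^2/2<\delta/2$. It therefore has clearance $\delta/2$ and takes time at most $\sqrt6\,\tau$.

If $\nu>\mu$, we take a *fast step*, specified in each proof. Its length is at most $\nu$, so $t'\le T$. Its length is also bounded below by a positive number independent of $t$, so there are finitely many steps.

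For a fast step, let $e=v(t)/\nu$. Subscripts $e$ and $\perp$ denote components along and orthogonal to $e$. Let $D=x_e(t')-x_e(t)$, and let $\Pi$ be the hyperplane through $x(t')$ orthogonal to $e$.

**Lemma A.1.** *Suppose $0<\tau\le\nu$ and $D\le\nu^2/2$. There is a continuous $z:[t,t']\to\Pi$ with*

$$z(s)\in B(s),\qquad z(t)=x(t)+De,\qquad z(t')=x(t'),\qquad |z(t')-z(t)|\le\tau^2/2.$$

*If $\tau\le\nu/4$, then $D\le9\nu\tau/8\le\nu^2/2$ automatically, and $z$ is $2\tau$-Lipschitz.*

*Proof.* On $[t,t')$ we have $v_e(s)\ge\nu-(s-t)>0$. Define

$$\theta(s)=\frac{x_e(t')-x_e(s)}{v_e(s)},\qquad z(s)=x(s)+\theta(s)v(s)\in\Pi.$$

The function $x_e+v_e^2/2$ has derivative $v_e(1+u_e)\ge0$. Hence

$$x_e(s)+v_e(s)^2/2\ \ge\ x_e(t)+\nu^2/2\ \ge\ x_e(t').$$

This gives $0\le\theta\le v_e/2\le|v|/2$, so $z(s)\in B(s)$. It also gives $\theta(s)^2\le(x_e(t')-x_e(s))/2$, so $z$ extends continuously with $z(t')=x(t')$. The distance bound is the orthogonal component of (1).

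If $\tau\le\nu/4$, the bound on $D$ follows from (1). Moreover, $v_e\ge3\tau$ and $|v_\perp|\le\tau$ on the step, so (1) gives $\theta\le\tau+\tau^2/(2v_e)\le7\tau/6$. Almost everywhere $\theta'=-1-\theta u_e/v_e$, and so

$$z'=\theta\,(u_\perp-u_ev_\perp/v_e),\qquad |z'|\le\tfrac76\tau\cdot\tfrac43<2\tau.\qquad∎$$

### A.2 Proof of Theorem 5.1

**Upper bound.** The union of the $B(t)$ is compact, so it has some clearance $\delta>0$.

Consider a fast step. During $[t,t+\nu]$, $x_e$ increases by at least $\nu^2/2$. Choose $\tau\le\nu$ with $D=\nu^2/2$. The first leg of Algorithm 1 is $B(t)$. The image of $z$ is a connected subset of the line $\Pi$ that lies in $F$ and contains $p(t)$ and $x(t')$. It therefore contains the second leg.

Write $x(t')-x(t)-\tau v(t)=\frac{\tau^2}2(a_1e+a_2e^\perp)$, where $a_1^2+a_2^2\le1$ and the unit normal $e^\perp$ is chosen so that $a_2\ge0$. Then $\nu^2=2\nu\tau+a_1\tau^2$, so $\nu=\tau(1+\sqrt{1+a_1})$. In particular, $\tau>\mu/3$. The two legs take time

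$$\sqrt2\,\tau\,\big(1+\sqrt{1+a_1}+\sqrt{a_2}\big).$$

By AM–GM, $\sqrt{1+a_1}\le1.025+\frac25a_1$ and $\sqrt{a_2}\le0.45+\frac59a_2$. By Cauchy–Schwarz, $\frac25a_1+\frac59a_2<0.7$. The time is thus less than $3.175\sqrt2\,\tau<\frac92\tau$. Summing over slow and fast steps proves the bound.

**Lower bound.** Use coordinates $(\xi,\eta)$. The claim follows from the next lemma by letting $L\to\infty$ and $\alpha\to0$.

**Lemma A.2.** *Let $L\ge2$ and $0<\alpha\le1/100$. There are an environment, with all obstacles in the strip $1\le\xi\le L$, and a shielded run crossing the strip with $T\le(1+\alpha)L+2$, such that every free segment in the strip has horizontal extent less than $\frac12+4\alpha$. Consequently, $T_{\rm halt}\ge2(L-1)/\sqrt{1/2+4\alpha}$.*

*Proof.* Let $f(\xi)=\varepsilon e^{\kappa\xi}$ with $\kappa=\alpha^{-1}\log(L/\alpha)$. Choose $\varepsilon>0$ so that $f',f''\le\alpha$ on $[0,L]$. The run accelerates along the tangent line at $\xi=0$, follows the graph over $[0,L]$ at unit speed, and brakes. Inside the strip, let the free space be

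$$f(\xi-\tfrac12-\alpha)<\eta<f(\xi+\alpha).$$

A point of the braking segment from $(s,f(s))$ has $s\le\xi\le s+\frac12$ and $f(s)\le\eta\le f(\xi)$. Braking segments from the initial acceleration do not reach the strip. So the run is shielded.

Take a free segment over $[\xi_0,\xi_0+E]\subseteq[1,L]$ with $E>\alpha$. Its height $\eta(\cdot)$ is affine and positive, so

$$f(\xi_0+2\alpha)>\eta(\xi_0+\alpha)\ge\frac\alpha L\,\eta(\xi_0+E)>\frac\alpha L\,f(\xi_0+E-\tfrac12-\alpha).$$

Since $L/\alpha=e^{\kappa\alpha}$, this gives $E<\frac12+4\alpha$. The extents $E_i$ of a route's legs within the strip sum to at least $L-1$, and the route takes time at least $\sum2\sqrt{E_i}$. ∎

### A.3 Proof of Theorem 5.2

The path is compact, so it has positive clearance and slow steps apply. For a fast step take $\tau=\nu/4$, and let $b_s$ be the rollout from time $s$.

For $s\in[t,t']$ we have $v_e(s)\ge3\tau$. Hence $r\mapsto\langle b_s(r)-x(t'),e\rangle$ is strictly increasing on $[0,2\tau]$. It is nonpositive at $0$, and its value at $2\tau$ is at least

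$$(2\tau v_e(s)-2\tau^2)-(\tau v_e(s)+\tau^2/2)>0.$$

Its unique zero $\theta(s)$ in this interval is continuous in $s$. So $z(s)=b_s(\theta(s))$ is a continuous curve in $F\cap\Pi$ ending at $x(t')$, and the segment $[z(t),x(t')]$ is free. Its length is at most $(2\tau)^2/2+\tau^2/2$, so it takes time at most $\sqrt{10}\,\tau$.

To reach $z(t)$ from rest at $x(t)$, follow $b_t(r(\cdot))$. Let $r$ go from $0$ to $\theta(t)\le\nu/2$, starting with $r'=0$, with $r''=1/(2\nu)$ on the first half and $r''=-1/(2\nu)$ on the second. Then $r'^2\le1/4$, and $|b_t'|\le3\nu/2$ on this range. The speed is at most $1/2$, and the acceleration is at most

$$r'^2|b_t''|+|r''||b_t'|\le\tfrac14+\tfrac34.$$

This leg takes time $2\sqrt{2\nu\theta(t)}\le8\tau$. Since $8+\sqrt{10}<12$, the theorem follows. ∎

### A.4 Proofs of Theorems 5.3 and 5.4

Let $m_2=1$ and $m_d=\delta^{1/3}$ for $d\ge3$, and put

$$w=\min\{m_d,\ \max(\sqrt\delta,\delta/h)\}.$$

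Theorem 5.3 asserts that $G_d(\delta,h)=\Theta(w^{-1/2})$ for all $d\ge2$.

**Lemma A.3 (Upper bound).** *Every $(\delta,h)$-shielded run has a halting route with clearance $\delta/4$ and duration at most $10T/\sqrt w$.*

*Proof.* For a fast step take $\tau=\min(\nu,w)/4$. Then $2\tau\min(\tau,h)\le\delta/2$.

Each $s\in[t,t']$ is within $\min(\tau,h)$ of a time $s^*\in[s,t']$ that is certified or equals $t'$. In either case $z(s^*)$ has clearance $\delta$. By Lemma A.1, all of $z$ has clearance $\delta/2$. Applying the same argument to every shorter step starting at $t$ shows that each point of $[x(t),z(t)]$ has clearance $\delta/2$. Since $\nu/\tau\le4/w$, this leg takes time at most $2\sqrt{9\nu\tau/8}\le5\tau/\sqrt w$.

If $d=2$, the image of $z$ contains $[z(t),x(t')]$, which takes time at most $\sqrt2\,\tau$.

If $d\ge3$, inscribe a polygon in $z$ using $n=\lceil4\tau^2/\delta\rceil$ equal parameter intervals. Its legs have length at most $2\tau^2/n\le\delta/2$, and hence clearance $\delta/4$. Using $\tau\le w/4$ and $\delta\ge w^3$, their total time is at most

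$$2\tau\sqrt{2n}\le2\sqrt2\,\tau\,(1+2\tau/\sqrt\delta)\le5\tau/\sqrt w.\qquad∎$$

Taking $h=\infty$ also gives the upper bound in Theorem 5.4. The lower bounds all use one construction.

***The test run.*** In coordinates $(\xi,\eta,\zeta)$, let

$$c(s)=(s,\ s^2/8,\ g(s)),\qquad 0\le s\le1,$$

where $g(0)=g'(0)=0$ and $|g'|,|g''|\le1$. In the plane, omit the last coordinate. The run starts at $\xi=-1/8$ on the $\xi$-axis and accelerates to speed $1/2$ at the origin. It then follows $c$ with $\dot s=1/2$, and finally brakes. Thus $T<4$, and the goal is $c(1)+rc'(1)$ for some $r\in[\frac18,\frac14]$.

Both straight phases, including their endpoints, are certified by braking. Let $K$ be the union of the path and all certified rollouts, and let $F$ be the open $\delta$-neighborhood of $K$. To pass to higher dimensions, take the product of $F$ with a Euclidean space. This preserves lower bounds, because projection does not lengthen legs.

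***The second backup.*** The planar *swerving* backup slows at rate $1/2$ and steers with curvature $\frac12\cos^3\vartheta$, where $\vartheta$ is its heading. It is continuous and respects the acceleration limit. Its rollouts lie on translates of the parabola $\eta=\xi^2/4$ or on vertical lines. It is used only for Theorem 5.4.

***A progress function.*** Put $q=\xi^2-8\eta$. On the rollout from $c(s)$, the point with $\xi=s+r$ has $q=r^2$ for braking and $q=-r^2$ for swerving. Fix parameters with

$$12\delta\le W^2,\qquad W\le1/8,\qquad W\le W_-\le2W.$$

Then $F$ lies in the slab $|\xi|<2$, where $q$ is $9$-Lipschitz. Define the continuous function

$$\sigma=\begin{cases}\xi-\sqrt q,& q\ge W^2,\\ \xi-W,& -W_-^2\le q\le W^2,\\ \xi-\sqrt{-q}+W_--W,& q\le-W_-^2.\end{cases}$$

Call the middle region the *core* and the other two the *fringe*. We have $\sigma<0$ at the start and $\sigma=1$ at the goal.

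Let $P\in F$ be a fringe point with $\sigma(P)\ge0$, and choose $P^*\in K$ within $\delta$ of it. Since $\xi(P)\ge W>\delta$, we have $\xi(P^*)>0$. Since $9\delta\le\frac34W^2$, the value $q(P^*)$ has the sign of $q(P)$ and magnitude at least $W^2/4$. Hence $P^*$ lies on a certified rollout from some $c(s)$, at $\xi=s+r$ with $r\ge W/2$. That rollout brakes if $q(P)>0$ and swerves if $q(P)<0$. Finally, $\big|\sqrt{|q(P)|}-r\big|\le9\delta/W$, so

$$\Big|\xi(P)-\sqrt{|q(P)|}-s\Big|\le10\delta/W. \tag{2}$$

**Lemma A.4.** *Let $\varphi$ be $4$-Lipschitz, zero on $(-\infty,0]$, with $\varphi(1)=1$. Put $\psi=\varphi\circ\sigma$. Suppose that, for every free leg of length $\ell$, $\psi$ changes by at most $9\sqrt{W\ell}$ on each connected piece of the leg in the fringe. Then the gain of the test run is at least $1/(100\sqrt W)$. This holds whether or not swerving legs are allowed.*

*Proof.* Along a leg, either $\xi$ is constant and $q$ is affine, or $q$ is a quadratic in $\xi$ with leading coefficient $\pm1$. So the leg splits into at most five pieces, each in the core or in the fringe.

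On a core piece of horizontal extent $E$, the second difference of $q$ at its ends and its middle abscissa has magnitude $E^2/2$. The range of $q$ on the core has length at most $5W^2$, so $E^2/2\le10W^2$ and $E\le5W$. Thus $\psi$ changes by at most $4\min(\ell,5W)\le9\sqrt{W\ell}$ on this piece too.

A whole leg therefore changes $\psi$ by at most $45\sqrt{W\ell}$, and it takes time at least $2\sqrt\ell$. Since $\psi$ rises by $1$, every route takes time at least $2/(45\sqrt W)$. Divide by $T<4$. ∎

We apply the lemma three times. If the chosen $W$ exceeds $1/8$, the desired bound $\Omega(W^{-1/2})$ already follows from the trivial lower bound $1$.

***The comb (sparse checks, $d=2$, $h>0$).*** Put

$$h'=\min(h,\sqrt\delta),\qquad \lambda=1/\lceil2/h'\rceil,\qquad W=80\delta/\lambda,\qquad W_-=W+\lambda/2.$$

Then $h'/3\le\lambda\le h'/2$, so $160\sqrt\delta\le W\le240\max(\sqrt\delta,\delta/h)$. Certify braking at $s=0,\lambda,2\lambda,\dots,1$. The gaps last $2\lambda\le h$.

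Let $\varphi$ equal $j\lambda$ on $[(j-\frac18)\lambda,(j+\frac58)\lambda]$ for each integer $j\ge0$. Let it vanish on the negative axis and interpolate linearly elsewhere. Because $10\delta/W=\lambda/8$, inequality (2) shows that $\psi$ takes values in $\lambda\mathbb Z$ on the fringe of $F$. It is therefore constant on connected fringe pieces. Lemma A.4 gives gain $\Omega\big(\max(\sqrt\delta,\delta/h)^{-1/2}\big)$.

***Two backups.*** Use the same parameters and $\varphi$, with $h'=\sqrt\delta$. Certify braking for $s\in[j\lambda,(j+\frac12)\lambda]$ and swerving for $s\in[(j+\frac12)\lambda,(j+1)\lambda]$.

At a fringe point with $\sigma\ge0$, inequality (2) places $\sigma$ within $\lambda/8$ of $s$ if $q>0$, and of $s+\lambda/2$ if $q<0$. In both cases $\psi\in\lambda\mathbb Z$. Lemma A.4 gives gain $\Omega(\delta^{-1/4})$, which proves Theorem 5.4.

***The corrugated sheet ($d=3$).*** Certify braking at all times, and put

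$$W=W_-=6\delta^{1/3},\qquad \lambda=W^2/16,\qquad g(s)=\lambda^2(1-\cos(s/\lambda)),\qquad \varphi(y)=\max(y,0).$$

Here $q\ge-9\delta$ on $F$, so only the fringe $q\ge W^2$ occurs. Let $P\in F$ be a fringe point with $\sigma(P)=(j+\frac12)\pi\lambda$ for an integer $j\ge0$. Since $10\delta/W\le\lambda$, inequality (2) gives $(-1)^j\sin(s/\lambda)\ge\cos1>\frac12$. As $\zeta(P^*)=g(s)+r\lambda\sin(s/\lambda)$ with $r\ge W/2$,

$$(-1)^j\zeta(P)\ \ge\ \frac{W\lambda}4-2\lambda^2-\delta\ =\ W^3\Big(\frac1{64}-\frac W{128}-\frac1{216}\Big)>0.$$

Along a segment $\zeta$ is affine, so its sign cannot alternate at three successive points. Hence $\psi$ changes by less than $3\pi\lambda<W^2$ on a fringe piece. Also $|\nabla\sigma|\le1+9/(2W)\le5/W$ there. The change is thus at most $\min(W^2,5\ell/W)\le\sqrt{5W\ell}$, and Lemma A.4 gives gain $\Omega(\delta^{-1/6})$.

The comb, the sheet, and the bound $G_d\ge1$ together give $G_d=\Omega(w^{-1/2})$. This proves Theorem 5.3. ∎

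### A.5 Proof of Theorem 5.5

**Upper bound.** Let $h\le\delta/2$. Differentiation gives $|p'|\le2|v|\le2$. By (1), every braking rollout has stopped by time $T$. From then on, $p(t)$ has clearance $\delta$ for each certified $t$. Every time is within $\delta/4$ of a certified time, so the whole trail $p([0,T])$ has clearance $\delta/2$ from time $T$ on.

If $T\ge\delta$, wait at $x(0)=p(0)$ until time $T$, which is safe because time $0$ is certified. Then follow the polygon inscribed in $p$ with $n=\lceil4T/\delta\rceil\le5T/\delta$ equal parameter intervals. Its legs have length at most $2T/n\le\delta/2$, so they are free. The total time is at most $T+2\sqrt{2Tn}\le8T/\sqrt\delta$.

If $T<\delta$, the goal is within $T^2/4<\delta$ of the start. A single leg reaches it in time at most $T$, inside the permanently free ball around the start.

**Lower bound.** By taking products, it suffices to treat $d=2$. We may assume $\delta$ is small. The idea is to delay the halting agent until only a zigzag trail remains free.

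Start with the run and environment $F$ of Lemma A.2, with $L=10$ and $\alpha=1/100$. Before a halting agent first reaches the exit of that strip, it must complete legs whose extents in the strip total at least $8$. This takes time at least $16/\sqrt{0.54}>21$.

Translate coordinates so that this run ends at the origin. Its stopping points then have $\xi\le0$, and the obstacles have $\xi<-0.4$. Choose $\lambda=2/(\pi k)\in[16\delta,32\delta]$ with $k$ an integer, and append three phases:

1. Accelerate along the $\xi$-axis to speed $1/2$.
2. Move with velocity $(\frac12,\lambda\sin(s/\lambda))$ for local time $s\in[0,2]$.
3. Brake.

The combined run has $T<16$ and ends at $\xi=5/4$. Certify all times. Let $\Gamma$ be the set of certified stopping points, and put

$$F_t=\{P\in F:\ \operatorname{dist}(P,\Gamma)<\delta+\max(T-t,0)\}.$$

The run and each certified rollout move at speed at most $1$ and rest on $\Gamma$ by time $T$. For small $\delta$ they also have clearance $\delta$ in $F$. So the run is $(\delta,0)$-shielded.

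At time $T$ a halting agent has not yet reached $\xi=0$. It must therefore cross the strip $\frac14\le\xi\le\frac54$ within distance $\delta$ of $\Gamma$.

In phase 2 we have $\frac12\le|v|\le\frac12+\lambda^2$, and the stopping point satisfies

$$0\le\xi-\tfrac14-\tfrac s2\le\tfrac{\lambda^2}4,\qquad \eta=\lambda^2(1-\cos(s/\lambda))+\tfrac12|v|\lambda\sin(s/\lambda).$$

All other stopping points have $\xi\le\frac14$ or $\xi=\frac54$. For $0\le j<k$, let $\xi_j=\frac14+(j+\frac12)\pi\lambda/2$. A point with abscissa $\xi_j$ within $\delta$ of $\Gamma$ is within $\delta$ of a phase-2 stopping point with

$$|s-(j+\tfrac12)\pi\lambda|\le2\delta+\lambda^2/2\le\lambda.$$

Its height therefore satisfies $(-1)^j\eta\ge\lambda/8-2\lambda^2-\delta>0$. So no leg spans three consecutive $\xi_j$, and each leg has horizontal extent less than $5\lambda$ in the strip. The crossing takes time at least $2/\sqrt{5\lambda}=\Omega(\delta^{-1/2})$.

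**Infinite gain.** Let $h>4\delta$. Repeat the construction with constant velocity $(\frac12,0)$ in phase 2. Leave uncertified one open interval of that phase, of length $\min(h,1)$. The run is $(\delta,h)$-shielded, and the abscissas of $\Gamma$ have a gap longer than $2\delta$. From time $T$ on, a vertical line of obstacles separates the halting agent from the goal. ∎
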